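# THE CIFARELLI–REGAZZINI IDENTITY OF ARBITRARY ORDER AND THE INFINITE DIVISIBILITY OF BETA-GAMMA FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Let $P$ be a Dirichlet process with shape $\theta H$. James (2005) identified the generalized Cauchy–Stieltjes transform of order $q$ of $m$ linear functionals of $P$ with the Laplace functional of a Beta-Gamma process. For $q\ne\theta$ that process has dependent increments, and the resulting formulae are mixtures. This paper determines all $(m,q,\theta)$ for which the transform always has an exponential form, as it does in the Cifarelli–Regazzini identity. The principal result is an identity of this kind for every pair of functionals and every $q\le\theta$. It shows that pairs of Beta-Gamma functionals are infinitely divisible, a property that fails for pairs when $q>\theta$ and for triples whenever $q\neq\theta$. For a single functional the exact range is $q\le\theta+1$, or $q\le\theta+2$ if the functional is nonnegative. The proof for pairs expresses the modulus of a Lauricella integral as a distance on a flat sphere with cone points.

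**1. Introduction.** Let $P$ be a Dirichlet process on a Polish space $\mathcal Y$ with shape $\theta H$, where $\theta>0$ and $H$ is a probability measure. Let $g:\mathcal Y\to\mathbb R^m$ be measurable with

$$\int\log(1+|g|)\,dH<\infty,\tag{1}$$

so that $P(g)=\int g\,dP$ exists. For $q>0$ put

$$\phi(\xi)=E\big[(1-i\xi\cdot P(g))^{-q}\big],\qquad \xi\in\mathbb R^m.$$

When $q=\theta$, the identity of Cifarelli and Regazzini (1990) states that

$$\phi(\xi)=\exp\Big\{-\int\log(1-i\xi\cdot x)\,\tau(dx)\Big\},\tag{2}$$

where $\tau$ is the image of $\theta H$ under $g$. We say that $\phi$ has *Gamma form* if (2) holds for some finite positive measure $\tau$ with a logarithmic moment.

James (2005), Theorem 2.1 and Remark 2.3, treats every $q>0$. He shows that $\phi$ is the characteristic function of $\mu(g)$, where $\mu$ is the Beta-Gamma process with parameters $(\theta H,\theta-q)$. This process has the law of $T_qP$, where $T_q$ is an independent Gamma variable of shape $q$. For $q<\theta$ his explicit formula, found also by Lijoi and Regazzini (2004), is

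$$\phi(\xi)=E\exp\Big\{-\theta\int\log(1-iU\xi\cdot g)\,dH\Big\},\qquad U\sim\mathrm{Beta}(q,\theta-q).\tag{3}$$

For $q>\theta$ there is a further average over partitions. James, Lijoi and Prünster (2008) extend such transforms to the two-parameter Poisson–Dirichlet process.

The exponential form of (2) is lost in these formulae. When can it be recovered? That is, when is $\phi$ of Gamma form, or at least infinitely divisible? We give the complete answer. For nonatomic $H$, the table lists the orders for which the stated property holds for every $g$. The positive statements hold for all $H$.

| | Gamma form | Infinitely divisible | Infinitely divisible, $g\ge0$ |
|---|---|---|---|
| $m=1$ | $q\le\theta$ | $q\le\theta+1$ | $q\le\theta+2$ |
| $m=2$ | $q=\theta$ | $q\le\theta$ | $q\le\theta$ |
| $m\ge3$ | $q=\theta$ | $q=\theta$ | $q=\theta$ |

The positive statements in the first row are close to earlier work. The case $q=\theta$ belongs to the theory of generalized Gamma convolutions; see James, Roynette and Yor (2008). The Gamma form for $q<\theta$ is essentially known. For bounded $g$ it is a translation of the inclusion theorem for prestarlike functions of Suffridge (1976) and Ruscheweyh (1977); see also Ruscheweyh, Salinas and Sugawa (2009). For $g\ge0$ it follows from the product theorem for Dirichlet means of Mergny (2026). We give a different proof, since the same argument serves for pairs. The ranges $q\le\theta+1$ and $q\le\theta+2$ are deduced here from results on Gamma mixtures due to Steutel (1970) and Kristiansen (1994), which correspond to $\theta=0$.

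To our knowledge, the identity for pairs and the sharpness of the table are new. The form of that identity was suggested by the tracial joint spectral measure of Heinävaara (2025), from which we take the radial kernel $(1-t)\,dt/t$ in (13). Zhao (2026) combines that measure with Gamma mixing of shape two to obtain infinite divisibility of pairs in the second Gaussian chaos. Those results concern determinants and hyperbolic polynomials. Our transform is a Lauricella integral, and positivity requires another argument.

1.1. *Preliminaries and outline.* Write $\mathbb C^+$ for the open upper half-plane and $B$ for the Beta function. Powers and logarithms are principal unless a branch is specified.

We use the following facts from Sato (1999). An infinitely divisible law has no zeros of its characteristic function, nor of its moment generating function in the open strip of convergence. If the law is carried by $[0,\infty)^m$, its Laplace transform $L$ satisfies

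$$-\log L(s)=s\cdot a_0+\int(1-e^{-s\cdot x})\,\Pi(dx),\tag{4}$$

where $a_0\geq0$ and $\Pi$ is a positive measure on $[0,\infty)^m$. If the law is self-decomposable, then $\Pi$ dominates its image under $x\mapsto cx$ for $0<c<1$. Hence $r\mapsto\int f(rx)\Pi(dx)$ is nondecreasing for every $f\ge0$. Laws of Gamma form are self-decomposable.

We also use the theorem of Kristiansen (1994): $T_2V$ is infinitely divisible for every $V\ge0$ independent of $T_2$.

Section 2 begins with three propositions for discrete $H$ and $q<\theta$. The first is geometric and uses the classical link between Lauricella integrals and flat cone metrics [see Thurston (1998)]. The second turns it into an inequality along lines, and the third turns that inequality into positivity in the plane. A fourth proposition handles $q>\theta$. The main result is Theorem 2.1, and Section 2.1 shows that it is sharp.

**2. Exponential identities for Beta-Gamma functionals.** In Propositions 2.1–2.3 we assume that

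$$d=\theta-q>0,\qquad b=\theta/N,\qquad 2b<\min(d,1),$$

and that $(P_1,\dots,P_N)$ is Dirichlet with all parameters equal to $b$. Define

$$S(v)=\frac1{B(q,d)}\int_0^\infty t^{d-1}\prod_{j=1}^N(t-iv_j)^{-b}\,dt .$$

This function is holomorphic where no $v_j$ lies on the ray $-i[0,\infty)$, and $S(rv)=r^{-q}S(v)$ for $r>0$. The substitution $t=(1-U)/U$ in (3), followed by analytic continuation, gives

$$S(v)=E\Big[\Big(-i\sum_jP_jv_j\Big)^{-q}\Big],\qquad v\in(\mathbb C^+)^N.\tag{5}$$

Let $\mathcal V$ be the set of $v$ with all $\operatorname{Im}v_j\ge0$ and at most two vanishing coordinates. On $\mathcal V$ we have $|t-iv_j|\ge\max(t,|v_j|)$. By dominated convergence, $S$ is continuous on $\mathcal V$. Fix $0<\rho<\min(1,d-2b)$. Since $|t-iv_j|^{-1}\le t^{-\rho}|v_j|^{\rho-1}$, we also have

$$|\partial_jS(v)|\le C|v_j|^{\rho-1}\tag{6}$$

at points with no vanishing coordinate, uniformly on compact subsets of $\mathcal V$.

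Let $\Omega$ be the set of $v\in\mathbb C^N$ with distinct nonzero coordinates. For $v\in\Omega$ put

$$\psi_v(t)=\frac{t^{d-1}}{B(q,d)}\prod_j(t+v_j)^{-b},\qquad D(v)=\inf_\gamma\int_\gamma|\psi_v(t)|\,|dt|.$$

The infimum is over paths from $0$ to $\infty$ in the Riemann sphere. The function $\psi_v$ is multivalued, but its modulus is not. Write $\|v\|=\max_j|v_j|$.

PROPOSITION 2.1. *The function $D$ has the following properties.*

(i) *It is continuous on $\Omega$, and $D(\bar v)=D(v)\ge\|v\|^{-q}$.*

(ii) *Near each $v^0\in\Omega$ there is a holomorphic function $F$ with $D\le|F|$ and $D(v^0)=|F(v^0)|$. Consequently $-\log D$ is plurisubharmonic.*

(iii) *If $v^0$ is real, one may take $F=S$.*

PROOF. (i) Reflection of paths gives $D(\bar v)=D(v)$. Every path from $0$ to $\infty$ crosses all circles centered at $0$, so

$$D(v)\ge B(q,d)^{-1}\int_0^\infty r^{d-1}(r+\|v\|)^{-\theta}dr=\|v\|^{-q}.$$

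For continuity at $v^0$, choose smooth cutoff functions $\chi_j$ equal to $1$ near $-v_j^0$, with disjoint compact supports avoiding $0$. For $v$ near $v^0$, the map $t\mapsto t-\sum_j(v_j-v_j^0)\chi_j(t)$ is a diffeomorphism. It pulls $|\psi_v||dt|$ back to a metric whose ratio to $|\psi_{v^0}||dt|$ tends uniformly to $1$ as $v\to v^0$.

(ii) Away from $0$, $\infty$ and the points $-v_j$, a primitive of $\psi_v$ is a local isometry from $|\psi_v||dt|$ to the Euclidean plane. Near these singular points use the coordinates $x=t$, $1/t$ and $t+v_j$, respectively. Then $\psi_v\,dt=x^{\beta-1}k(x)\,dx$, where $k$ is holomorphic, $k(0)\ne0$, and $\beta=d$, $q$ and $1-b$, respectively. Termwise integration gives

$$\psi_v\,dt=d(y^\beta)$$

for a local coordinate $y=y_v$ that depends holomorphically on $v$. Each singular point is therefore the apex of a Euclidean cone of angle $2\pi\beta$.

The sphere is thus a compact length space. Hence for $v=v^0$ there is a shortest path $\gamma:[0,1]\to\mathbb C\cup\{\infty\}$ from $0$ to $\infty$, which we parametrize with constant speed. It is simple. It also avoids every $-v_j^0$. Indeed, the cone angle there is less than $2\pi$, so a path through the apex makes an angle less than $\pi$ on one side and can be shortened. The interior of $\gamma$ therefore lies in the flat part, where it is a straight line.

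For $v$ near $v^0$, choose a branch of $\psi_v$ along $\gamma$, holomorphic in $v$. Let $\Phi_v$ be its primitive, continued along $\gamma$ and vanishing at $0$, and put $F(v)=\int_\gamma\psi_v\,dt$. Then $F$ is holomorphic. Straightness means that

$$\Phi_{v^0}(\gamma(s))=sF(v^0),\qquad |F(v^0)|=D(v^0).$$

We construct a nearby path $\gamma_v$ with $\Phi_v(\gamma_v(s))=sF(v)$. Fix a small $\delta>0$. On $[\delta,1-\delta]$, the implicit function theorem and compactness give a unique solution near $\gamma$ for all $v$ close to $v^0$. On $[0,\delta]$ we have $\Phi_v=y_v^d$, and we define $\gamma_v$ by

$$y_v(\gamma_v(s))=y_{v^0}(\gamma(s))\,[F(v)/F(v^0)]^{1/d}.$$

On $[1-\delta,1]$ we do the same with the coordinate at $\infty$, in which $F(v)-\Phi_v$ is a $q$th power. The three pieces join by local uniqueness. The path $\gamma_v$ runs from $0$ to $\infty$ and has length $|F(v)|$, so $D(v)\le|F(v)|$.

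At each point, the continuous function $-\log D$ is thus touched from below by a pluriharmonic function. It therefore satisfies the local submean inequality on every complex line.

(iii) For real $v^0$, the folding $t\mapsto\operatorname{Re}t+i|\operatorname{Im}t|$ preserves lengths. We may therefore take the shortest path $\gamma$ in the closed upper half-plane, and use the branch whose arguments lie in $[0,\pi]$ when $v=v^0$. For nearby $v\in(\mathbb C^+)^N$, Cauchy's theorem moves $\gamma$ to the positive imaginary axis and gives $F(v)=i^{-q}S(v)$. By the identity theorem this holds in a full neighborhood of $v^0$. □

In particular $|S(v)|\ge\|v\|^{-q}$ for real $v\in\Omega$. By continuity, $S$ has no zeros at real points of $\mathcal V$.

PROPOSITION 2.2. (i) *Let $u,v\in\mathbb R^N$. Suppose that all $u_j\ne0$, that the pairs $(u_j,v_j)$ are distinct, and that $v+tu\in\mathcal V$ for all real $t$. If $\lambda$ is a continuous logarithm of $1/S(v+tu)$ on $\mathbb R$, then*

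$$W(\zeta)=\frac1{2\pi i}\int_{\mathbb R}\frac{\lambda(t)}{(t-\zeta)^2}\,dt\quad\text{satisfies}\quad \operatorname{Im}W(\zeta)\le0,\qquad\zeta\in\mathbb C^+.$$

(ii) *For every $v\in\mathbb R^N$ there is a positive measure $\sigma$ of mass $q$ on $[-\|v\|,\|v\|]$ such that, with $\mathbf 1=(1,\dots,1)$,*

$$S(v+z\mathbf 1)=\exp\Big\{-\int\log(-i(z+y))\,\sigma(dy)\Big\},\qquad z\in\mathbb C^+.\tag{7}$$

PROOF. (i) The set $Z=\{\zeta\in\mathbb C:v+\zeta u\notin\Omega\}$ is finite and real. The function $\lambda$ is real analytic off $Z$. By (6), $\lambda'(t)=O(|t-t_0|^{\rho-1})$ near each $t_0\in Z$.

For large $|t|$ we have $S(v+tu)=|t|^{-q}S(\pm u+v/|t|)$, and $S$ is holomorphic and nonzero at $\pm u$. Hence $\lambda(t)=q\log|t|+O(1)$ and $\lambda'(t)=O(1/|t|)$. So $\lambda$ is locally absolutely continuous, and $\lambda'\in L^r(\mathbb R)$ for some $r\in(1,\infty)$.

Let $p$ be the Poisson integral of $\operatorname{Re}\lambda$ in $\mathbb C^+$. It is continuous up to $\mathbb R$ and equals $q\log|\zeta+i|+O(1)$.

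Put $f(\zeta)=-\log D(v+\zeta u)$. By Proposition 2.1, $f$ is subharmonic in $\mathbb C^+$, is at most $q\log|\zeta+i|+C$, and has boundary values $\operatorname{Re}\lambda$ off $Z$. Thus $f-p$ is bounded above and tends to $0$ at all but finitely many boundary points. The extended maximum principle gives $f\le p$.

Fix a real $t_0\notin Z$ and continue $\lambda$ analytically to a small disc about $t_0$. Proposition 2.1(iii) gives $f\ge\operatorname{Re}\lambda$ on this disc, and $f(\bar\zeta)=f(\zeta)$. Therefore

$$p(\zeta)\ge\max\{\operatorname{Re}\lambda(\zeta),\operatorname{Re}\lambda(\bar\zeta)\}\qquad\text{for }\zeta\in\mathbb C^+\text{ near }t_0.\tag{8}$$

By reflection of $p-\operatorname{Re}\lambda$, the function $p$ is smooth up to the axis near $t_0$. Equality holds in (8) at $t_0$. Differentiating in $y=\operatorname{Im}\zeta$ gives

$$\partial_yp(t_0)\ge|\operatorname{Im}\lambda'(t_0)|.\tag{9}$$

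Integration by parts shows that $W$ is the Cauchy integral of $\lambda'$, and that

$$2\operatorname{Im}W=-\partial_yp+(\text{the Poisson integral of }\operatorname{Im}\lambda').$$

By (9), the boundary values of $\operatorname{Im}W$ are nonpositive off $Z$. By the theorem of M. Riesz, $W$ belongs to the Hardy space $H^r(\mathbb C^+)$, so it is the Poisson integral of its boundary values. This proves (i).

(ii) Suppose first that the $v_j$ are distinct, and take $u=\mathbf 1$ above. By (5), $S(v+z\mathbf 1)=(-iz)^{-q}(1+O(1/z))$ at infinity. The subharmonic function $\log|S(v+z\mathbf 1)|+p(z)$ is thus bounded above and vanishes on $\mathbb R$, so it is nonpositive. By (8) it is nonnegative on an open set. It therefore vanishes identically, and $S(v+z\mathbf 1)$ has no zeros in $\mathbb C^+$.

Consequently $\lambda$ extends holomorphically to $\mathbb C^+$, and Cauchy's formula gives $W=\lambda'$. Since $\operatorname{Im}\lambda'\le0$ and $z\lambda'(z)\to q$ at infinity, Nevanlinna's representation yields

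$$\lambda'(z)=\int(z+y)^{-1}\sigma(dy)$$

with $\sigma$ positive of mass $q$. By (5), $\lambda'$ is analytic and real at real $z$ with $|z|>\|v\|$, which locates the support of $\sigma$. Integration and comparison at infinity give (7). The case of repeated coordinates follows by weak compactness. □

We next pass from lines to the plane. The measure $\tau$ in (2) will in general be signed, but certain radial integrals of it are nonnegative.

PROPOSITION 2.3. *Let $x_1,\dots,x_N\in\mathbb R^2$, no three collinear, and let $M=\sum_jP_jx_j$. There are real functions $\tau_n\in C_c^\infty(\mathbb R^2)$ such that*

$$\exp\Big\{-\int\log(1-i\xi\cdot x)\,\tau_n(x)\,dx\Big\}\longrightarrow E(1-i\xi\cdot M)^{-q}\qquad\text{for all }\xi,$$

*and each $\tau=\tau_n$ has the following two properties.*

(a) *For every $\xi$, the image of $\tau(x)\,dx$ under $x\mapsto\xi\cdot x$ is a positive measure of mass $q$.*

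(b) *$\int_r^\infty(s-r)\,\tau(s\omega)\,ds\ge0$ for every $r>0$ and every unit vector $\omega$.*

PROOF. Consider the pairs $(z,\xi)\ne(0,0)$ with $\operatorname{Im}z\ge0$ and $\xi\in\mathbb R^2$. They form a set that is star-shaped about $(i,0)$. For each such pair, the vector $(z+\xi\cdot x_j)_j$ lies in $\mathcal V$, and $S$ does not vanish there. Let $\Lambda(z,\xi)$ be the continuous logarithm of $1/S((z+\xi\cdot x_j)_j)$ with $\Lambda(i,0)=0$.

Homogeneity gives $\Lambda(rz,r\xi)=\Lambda(z,\xi)+q\log r$ for $r>0$. Let $\sigma_\xi$ be the measure in (7) for $v_j=\xi\cdot x_j$. Then

$$\Lambda(z,\xi)=\int\log(-i(z+y))\,\sigma_\xi(dy),\qquad z\in\mathbb C^+,\tag{10}$$

since the two sides have the same exponential and their difference tends to $0$ as $z\to i\infty$.

*Construction of $\tau$.* The function $\Lambda(i,\xi)=-\log E(1-i\xi\cdot M)^{-q}$ is analytic near $\xi=0$. Expand

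$$\Lambda(i,r\xi)=\int\log(1-iry)\,\sigma_\xi(dy)$$

in powers of $r>0$. This shows that $m_k(\xi)=\int y^k\sigma_\xi(dy)$ is a real homogeneous polynomial of degree $k$.

With $R=\max_j|x_j|$, we have $|m_k(\xi)|\le q(R|\xi|)^k$ on $\mathbb R^2$. Polarization gives $|m_k(\xi)|\le q(2eR|\xi|)^k$ on $\mathbb C^2$. Hence $K(\xi)=\sum_{k\ge0}i^km_k(\xi)/k!$ is entire of exponential type. For real $r$ and $\xi$ it satisfies $K(r\xi)=\int e^{iry}\sigma_\xi(dy)$, so $|K|\le q$ on $\mathbb R^2$.

Let $\eta\in C_c^\infty(\mathbb R^2)$ be a probability density with characteristic function $\hat\eta$. The product $K\hat\eta$ is of exponential type, is Hermitian symmetric, and decreases rapidly on $\mathbb R^2$. By the Paley–Wiener theorem [Stein and Weiss (1971), Chapter III], it is the Fourier transform of a real $\tau\in C_c^\infty(\mathbb R^2)$.

The image of $\tau\,dx$ under $x\mapsto\xi\cdot x$ is the convolution of $\sigma_\xi$ with the image of $\eta\,dx$. This proves (a). Together with (10) it gives

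$$\int\Lambda(z+\xi\cdot c,\xi)\,\eta(c)\,dc=\int\log(-i(z+\xi\cdot x))\,\tau(x)\,dx\tag{11}$$

for $z\in\mathbb C^+$. By dominated convergence, (11) also holds for real $z$ when $\xi\ne0$. Taking $z=i$ and shrinking the support of $\eta$ to the origin gives the asserted convergence.

*Proof of* (b). Let $\omega'$ be a unit vector orthogonal to $\omega$. Put $u(x)=\omega\cdot x-r$ and $v(x)=\omega'\cdot x$. Then

$$v(x)+tu(x)=z_t+\xi_t\cdot x,\qquad z_t=-tr,\quad \xi_t=\omega'+t\omega .$$

For almost every $c$, the vectors with coordinates $u(x_j+c)$ and $v(x_j+c)$ satisfy the hypotheses of Proposition 2.2(i). The corresponding logarithm is $\lambda(t)=\Lambda(z_t+\xi_t\cdot c,\xi_t)$.

Integrate the conclusion of that proposition against $\eta(c)\,dc$ and use (11). Since $|\xi_t|\ge1$, both sides of (11), with absolute values taken inside, are $O(\log(2+|t|))$. Fubini's theorem therefore applies, and

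$$\operatorname{Im}\int\Big[\frac1{2\pi i}\int_{\mathbb R}\frac{\log(-i(v(x)+tu(x)))}{(t-\zeta)^2}\,dt\Big]\tau(x)\,dx\le0 .$$

If $u(x)>0$, the logarithm extends holomorphically in $t$ to $\mathbb C^+$, and the bracket equals $u(x)/(v(x)+\zeta u(x))$. If $u(x)<0$, it extends to the lower half-plane, and the bracket vanishes. Taking $\zeta=i\varepsilon$ and $x=s\omega+y\omega'$ gives

$$\int_r^\infty(s-r)\int_{\mathbb R}\frac{\varepsilon(s-r)}{y^2+\varepsilon^2(s-r)^2}\,\tau(s\omega+y\omega')\,dy\,ds\ge0 .$$

As $\varepsilon\downarrow0$, the inner integral converges boundedly to $\pi\tau(s\omega)$. This proves (b). □

We now return to general $H$. The last preliminary result is a functional form of Euler's transformation. For $g$ with finitely many values it is classical; see Carlson (1977).

PROPOSITION 2.4. *Let $m=1$ and $\alpha=q-\theta>0$. Then*

$$\phi(\xi)=\exp\Big\{-\theta\int\log(1-i\xi g)\,dH\Big\}\;E\Big[\Big(\int\frac{dP}{1-i\xi g}\Big)^{\alpha}\Big].\tag{12}$$

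PROOF. Let $(P_j)$ be a Dirichlet vector with parameters $b_j$ of sum $\theta$, and let $w_j>0$. Consider

$$\int_{\mathbb R_+^N}\Big(\sum_j y_j\Big)^\alpha e^{-\sum_j w_jy_j}\prod_j y_j^{b_j-1}\,dy .$$

Integrate out $\sum_j y_j$, once directly and once after the substitution $y_j\to y_j/w_j$. The two results give

$$E\Big(\sum_j P_jw_j\Big)^{-q}=\prod_j w_j^{-b_j}\;E\Big(\sum_j P_j/w_j\Big)^{\alpha}.$$

This extends analytically to $\operatorname{Re}w_j>0$, which proves (12) for simple $g$. For general $g$, take simple $g_n\to g$ with $|g_n|\le|g|$, and use (1) and dominated convergence. □

We can now state the main result.

THEOREM 2.1. *Let $P$ be a Dirichlet process with arbitrary shape $\theta H$, and let $g$ satisfy* (1).

(i) *If $m=1$ and $0<q\le\theta$, there is a probability measure $H_q$ on $\mathbb R$ with a logarithmic moment such that*

$$E(1-i\xi P(g))^{-q}=\exp\Big\{-q\int\log(1-i\xi x)\,H_q(dx)\Big\}.$$

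(ii) *If $m=2$ and $0<q\le\theta$, there is a positive measure $\nu$ on $\mathbb R^2\setminus\{0\}$ with $\int\min(1,|x|)\,\nu(dx)<\infty$ such that*

$$E(1-i\xi\cdot P(g))^{-q}=\exp\Big\{-\int\Big[1-\frac1{(1-i\xi\cdot x)^2}\Big]\nu(dx)\Big\}.$$

(iii) *Let $m=1$. Suppose that $\theta<q\le\theta+k$, where either $k=1$, or $k=2$ and $g\ge0$. Then there is a real random variable $V$, nonnegative if $g\ge0$, such that*

$$E(1-i\xi P(g))^{-q}=\exp\Big\{-\theta\int\log(1-i\xi g)\,dH\Big\}\,E(1-i\xi V)^{-k}.$$

*In all three cases the Beta-Gamma functional $\mu(g)$ is infinitely divisible.*

PROOF. We first treat (i) and (ii). We may take $m=2$, since (i) concerns the first coordinate.

Given a signed measure $\tau$, define $\nu$ on $\mathbb R^2\setminus\{0\}$ by

$$\int f\,d\nu=\int\int_0^1f(tx)\,\frac{1-t}t\,dt\,\tau(dx),\tag{13}$$

for bounded $f$ with $|f(x)|\le C|x|$. Differentiation in $a$ verifies that

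$$\int_0^1\big[1-(1+ta)^{-2}\big]\frac{1-t}t\,dt=\log(1+a),\qquad\operatorname{Re}a\ge0 .$$

Consequently

$$\int\log(1-i\xi\cdot x)\,\tau(dx)=\int\big[1-(1-i\xi\cdot x)^{-2}\big]\nu(dx).\tag{14}$$

If $\nu\ge0$, the right-hand side is a Lévy–Khintchine exponent. Its Lévy measure is the image of $se^{-s}ds\,\nu(dx)$ under $(s,x)\mapsto sx$. Together with (2), this settles the case $q=\theta$.

Let $q<\theta$. Suppose that $\tau$ has one of the densities in Proposition 2.3. In polar coordinates, (13) shows that $\nu$ has density

$$\nu(r\omega)=r^{-2}\int_r^\infty(s-r)\,\tau(s\omega)\,ds,$$

which is nonnegative by (b). The approximating functions in that proposition are therefore characteristic functions.

Now take an i.i.d. sample from the law of $g$ under $H$. Almost surely its empirical measures converge weakly, and their logarithmic moments converge. Move the first $N$ points by at most $1/N$ so that no three are collinear. The resulting empirical measures $H_N$ satisfy

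$$\int\log(1-i\xi\cdot x)\,H_N(dx)\to\int\log(1-i\xi\cdot g)\,dH\qquad\text{for all }\xi.$$

By (3) and bounded convergence, their transforms converge to $\phi$. Proposition 2.3 applies for large $N$. Since weak convergence is metrizable, a diagonal choice gives functions $\tau_n$ satisfying (a) and (b) such that

$$\phi_n(\xi):=\exp\Big\{-\int\log(1-i\xi\cdot x)\,\tau_n(x)\,dx\Big\}\to\phi(\xi).$$

Let $\sigma_n$ be the first marginal of $\tau_n\,dx$. By (a) it is positive with mass $q$, and

$$-2\log|\phi_n(r,0)|=\int\log(1+r^2y^2)\,\sigma_n(dy).$$

Since $r^2y^2\ge|y|$ when $|y|\ge r^{-2}$,

$$\limsup_n\int_{|y|\ge r^{-2}}\log(1+|y|)\,\sigma_n(dy)\le-2\log|\phi(r,0)|.$$

The right-hand side tends to $0$ with $r$. Thus $(\sigma_n)$ is tight and integrates $\log(1+|y|)$ uniformly. Any subsequential limit is the measure $qH_q$ required in (i).

Let $\nu_n\ge0$ correspond to $\tau_n$. By (13),

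$$\nu_n\{x:|x^{(1)}|>r\}\le\int\log^+(|y|/r)\,\sigma_n(dy),$$

where $x^{(1)}$ is the first coordinate. The same argument applies to the second coordinate. Hence $\sup_n\nu_n\{|x|>r\}$ tends to $0$ as $r\to\infty$ and is $O(\log(1/r))$ as $r\to0$.

The measures $\min(1,|x|)\nu_n(dx)$ are therefore bounded and tight on $\mathbb R^2\setminus\{0\}$. The function $[1-(1-i\xi\cdot x)^{-2}]/\min(1,|x|)$ is bounded and continuous there. Passing to a subsequential limit in (14) proves (ii).

For (iii), let $Q$ be a probability measure on $\mathbb R$. Put

$$h_Q(\xi)=\int(1-i\xi x)^{-1}Q(dx),\qquad G(z)=\int(z-x)^{-1}Q(dx).$$

For $0<\beta\le1$, the function $G(z)^\beta(1/z)^{1-\beta}$ maps $\mathbb C^+$ into the lower half-plane and is asymptotic to $1/z$ along the imaginary axis. It is thus the Cauchy transform of a probability measure $Q_\beta$, which depends continuously on $Q$. If $Q$ is carried by $[0,\infty)$, this function extends analytically, with real values, across the negative axis. Then $Q_\beta$ is also carried by $[0,\infty)$. Setting $z=1/(i\xi)$ for $\xi<0$, and conjugating for $\xi>0$, gives

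$$h_Q^\beta=h_{Q_\beta}.\tag{15}$$

In particular $h_Q$ is infinitely divisible, a fact due to Steutel (1970).

Now let $Q$ be the image of $P$ under $g$. The last factor of (12) is $E[h_Q^\alpha]$. If $\alpha\le1$, (15) shows that it equals $E(1-i\xi V)^{-1}$, where $V$ has law $Q_\alpha$ given $P$. This is infinitely divisible, again by (15).

If $\alpha\le2$ and $g\ge0$, let $V_1,V_2$ be independent with law $Q_{\alpha/2}$ given $P$. Put $V=U'V_1+(1-U')V_2$, where $U'$ is independent and uniform on $(0,1)$. Then

$$E[h_Q^\alpha]=E\big[(1-i\xi V_1)^{-1}(1-i\xi V_2)^{-1}\big]=E(1-i\xi V)^{-2}.$$

This is infinitely divisible by Kristiansen's theorem. The first factor of (12) has Gamma form, so the proof is complete. □

REMARK 2.1. Let $\mu^*$ be the completely random measure on $\mathbb R^2\setminus\{0\}$ whose masses $s$ and locations $x$ form a Poisson process of intensity $se^{-s}ds\,\nu(dx)$. Part (ii) says that $\mu(g)$ has the law of $\int x\,\mu^*(dx)$. For any two functionals and any $q\le\theta$, the Beta-Gamma process in James's theorem can thus be replaced by a process with independent increments.

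REMARK 2.2. Let $g$ consist of the indicators of two disjoint sets. Then part (ii) and (4) show that the logarithm of Appell's function $F_1(q;b_1,b_2;\theta;x,y)$ has nonnegative Taylor coefficients whenever $b_1,b_2>0$, $b_1+b_2\le\theta$ and $0<q\le\theta$.

2.1. *Sharpness of the ranges.* Indicators, and constant shifts of indicators, suffice to exclude all remaining cases.

THEOREM 2.2. *Let $H$ be nonatomic, and let $\mu$ be the Beta-Gamma process with parameters $(\theta H,\theta-q)$.*

(i) *If $q>\theta$, some $\mu(A)$ is not self-decomposable, and some pair $(\mu(A_1),\mu(A_2))$ is not infinitely divisible.*

(ii) *If $q>\theta+1$, then $\mu(g)$ is not infinitely divisible for some bounded real $g$. If $q>\theta+2$, some $\mu(A)$ is not infinitely divisible.*

(iii) *If $q<\theta$, some pair $(\mu(A_1),\mu(A_2))$ is not self-decomposable, and some triple $(\mu(A_1),\mu(A_2),\mu(A_3))$ is not infinitely divisible.*

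PROOF. (i) For disjoint sets with $\theta H(A_j)=b>0$,

$$\operatorname{Cov}(\mu(A_1),\mu(A_2))=b^2\Big[\frac{q(q+1)}{\theta(\theta+1)}-\frac{q^2}{\theta^2}\Big]<0 .$$

This is incompatible with (4).

Next let $\theta H(A)=a=\theta-b>0$, with $0<b<1$. The Laplace transform $L$ of $\mu(A)$ satisfies

$$J(s):=B(a,b)\,s^aL(s)=\int_0^st^{a-1}(1+t)^{-q}(1-t/s)^{b-1}dt\longrightarrow B(a,q-a)$$

as $s\to\infty$. Suppose that $\mu(A)$ is self-decomposable. Then $-sL'(s)/L(s)$ is nondecreasing. It cannot exceed $a$, because the limit of $J$ is positive. Hence $J$ is nondecreasing and $J\le B(a,q-a)$.

On the other hand, $s^{q-a}[J(s)-B(a,q-a)]$ equals

$$\int_0^1\frac{u^{a-1}[(1-u)^{b-1}-1]}{(u+1/s)^q}\,du-\int_1^\infty\frac{u^{a-1}}{(u+1/s)^q}\,du .$$

By monotone convergence, its limit as $s\to\infty$ is at least $b^{-1}-1-(q-\theta)^{-1}$. This is positive for small $b$, a contradiction.

(ii) Let $\alpha=q-\theta>1$, $\theta H(A)=a$ and $X=P(A)$, so that $X$ is $\mathrm{Beta}(a,\theta-a)$. For $y\notin[1,\infty)$, Euler's transformation in the proof of Proposition 2.4 gives

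$$f(y):=E(1-yX)^{-q}=(1-y)^{-a}E(1-X+Xw)^\alpha,\qquad w=1/(1-y).$$

Put $\delta=a^{1/\alpha}$ and $w=\zeta/\delta$, where $\zeta\notin(-\infty,0]$. Then $E(1-X+Xw)^\alpha-E(1-X)^\alpha$ equals

$$\frac1{aB(a,\theta-a)}\int_0^1\big[(\delta(1-u)+u\zeta)^\alpha-(\delta(1-u))^\alpha\big]u^{a-1}(1-u)^{\theta-a-1}du .$$

Since $\alpha>1$, the bracket is $O(u)$, uniformly for small $a$ and bounded $\zeta$. As $a\downarrow0$ we have $aB(a,\theta-a)\to1$ and $E(1-X)^\alpha\to1$. Hence

$$E(1-X+X\zeta/\delta)^\alpha\to1+B(\alpha,\theta)\zeta^\alpha$$

locally uniformly in the slit plane. The limit vanishes at a point of argument $\pi/\alpha$. By Hurwitz's theorem, for small $a$ the function $f$ has a zero $y$ with $\arg w$ as close to $\pi/\alpha$ as we wish. In particular $y$ is not real.

Write $1/y=c+ic'$ with $c,c'$ real. Take $g=\mathbf 1_A-c$ and $\xi=-1/c'$. Then $1-yX$ is a constant multiple of $1-i\xi P(g)$. So $\phi(\xi)=0$, and $\mu(g)$ is not infinitely divisible.

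If $\alpha>2$, we can arrange that $\operatorname{Re}w>0$, that is, $\operatorname{Re}y<1$. In this half-plane $f(y)=Ee^{y\mu(A)}$ converges absolutely. Its zero shows that $\mu(A)$ is not infinitely divisible.

(iii) Take $k\in\{2,3\}$ disjoint sets with $\theta H(A_j)=b$. By (3), their joint Laplace transform is

$$L(s)=E\prod_{j=1}^k(1+s_jU)^{-b}.$$

For $r>0$, tilt the law of $U$ by the weight $(1+rU)^{-kb}$. Let $c_k(r)$ be the $k$th cumulant of $Y=rU/(1+rU)$ under the tilted law. If (4) holds, applying $(-r)^k\partial_1\cdots\partial_k$ to $\log L$ at $(r,\dots,r)$ gives

$$b^kc_k(r)=\int\prod_{j=1}^k\big(rx_je^{-rx_j}\big)\,\Pi(dx).\tag{16}$$

For $k=2$, choose $2b<q$. As $r\to\infty$, the tilted law of $U$ tends to $\mathrm{Beta}(q-2b,\theta-q)$, so $Y\to1$ in probability. Thus the variance $c_2(r)$ is positive and tends to $0$. Self-decomposability would make (16) nondecreasing in $r$, which is impossible.

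For $k=3$, choose $q<3b<\min(\theta,2q)$ and put $\kappa=r/(1+r)$. The tilted density of $Y/\kappa$ is proportional to

$$y^{q-1}(1-y)^{\theta-q-1}(1-\kappa y)^{3b-\theta},\qquad 0<y<1 .$$

As $r\to\infty$ it converges to the $\mathrm{Beta}(q,3b-q)$ density. The third cumulant of this law has the sign of $3b-2q$, which is negative. Hence $c_3(r)<0$ for large $r$, contradicting (16). □

COROLLARY 2.1. *For nonatomic $H$, the table in Section 1 is exact. Its first column is also the exact range in which $\mu(g)$ is self-decomposable for every $g$, or for every $g\ge0$.*

PROOF. Sufficiency follows from (2) and Theorem 2.1. Gamma form implies self-decomposability, which implies infinite divisibility, and all three properties pass to subvectors. Necessity therefore follows from Theorem 2.2, after adding zero coordinates to $g$ where needed. □
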